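# Optimal Repair and Secure Degrees of Freedom Are Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask *i)* whether a given maximum-distance separable (MDS) array code can repair a node at the cut-set bound, and *ii)* whether a given Gaussian multiple-access compound wiretap channel attains the outer bound on its secure degrees of freedom (S-DoF). Schemes may be nonlinear and of any length. For $(n,k)$ codes over any fixed finite field, with the node size part of the input, we prove that the first question is decidable if and only if $(k-2)(n-k-1)\le1$. The second is undecidable with two users, three eavesdroppers, a fixed large number of antennas, and integer gains of which only one varies. In fact, the natural values of that gain at which the S-DoF falls below $2/3$ can form any prescribed recursively enumerable set. An analogous statement holds for the four-user MIMO interference channel. These results concern equality with the bounds, and do not exclude approximation to a prescribed accuracy.

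## I. INTRODUCTION

Interference alignment has determined the S-DoF of many wiretap models for almost all channel gains [9], [10], and gives strong lower bounds for compound channels [8]. Much less is known about an individual channel. Degrees of freedom can drop at special gains [11], and no general criterion says where this happens.

The state of distributed storage is similar. Alignment produces MDS codes that meet the cut-set bound on repair overhead [2]–[4]. It is harder to find the best repair of a code that is already in use. Linear repair of scalar codes has a useful characterization [5], but nonlinear schemes can outperform all linear ones [6].

Papailiopoulos and Dimakis [1] connected the two subjects by writing both as rank minimizations whose input is a given block matrix. They observed that, on instances meeting the bounds, a black box for either problem would solve the other. For linear schemes of a fixed length these are finite algebraic problems, and a related one is NP-hard [12]. The operational problems also allow unbounded symbol extension and nonlinear coding. We ask whether any algorithm recognizes their optimal instances.

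**Our contributions**: We show that none does, and that the obstruction is the same on both sides.

*i)* For every finite field and every $(n,k)$, we determine whether optimal repair of a systematic node is decidable when the node size is part of the input (Theorem 1). It is undecidable already for $(6,4)$ and $(6,3)$ codes. In the decidable cases, an optimal node always has an exactly optimal scheme that is linear over the prime field.

*ii)* For two users and three eavesdroppers with integer gains, the S-DoF can drop on an arbitrary recursively enumerable set of values of one gain (Theorem 2). All other gains and the number of antennas stay fixed. The same is true of the sum degrees of freedom of a four-user interference channel (Theorem 3).

We encode any finite system of noncommutative equations in two alignment constraints. Approximate matrix solutions then give linear schemes. The main step is the converse: nearly optimal schemes, linear or not, yield an *exact* solution of the equations on a group made of random variables.

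The closest earlier results concern general networks. Kühne and Yashfe [13], [14], Li [15], and Yashfe [16] proved undecidability for matroid representation, network coding, and limits of entropy vectors. Our use of word problems follows theirs. Those reductions build a growing network or family of variables, whereas here there is one hop and a fixed number of terminals. A recent preprint [17] shows that the capacity of Gaussian networks is uncomputable. Uncomputability at a given power does not by itself constrain the prelog of a fixed channel, which is our subject. Our channels are special, so there is no conflict with formulas that hold for almost all gains.

## II. REPAIR OF A GIVEN MDS CODE

In this section, we define optimal repair and reduce it to a question about invariant subspaces. All proofs are in the Appendix.

Let $\mathbb F$ be a finite field of characteristic $p$, let $r=n-k$, and let $V=\mathbb F^\alpha$. Systematic node $u\in\{1,\dots,k\}$ stores $\mathbf f_u\in V$, and parity node $l\in\{1,\dots,r\}$ stores

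$$\sum_{u=1}^k\mathbf A_u^{(l)}\mathbf f_u,\qquad \mathbf A_u^{(l)}\in\mathbb F^{\alpha\times\alpha}.\tag{1}$$

The code is MDS if every square block submatrix of $(\mathbf A_u^{(l)})$ is invertible.

A *scheme of length $N$* for node 1 works on $N$ independent uniform files, each encoded by (1). Each of the other $n-1$ nodes sends an arbitrary function of its content in $V^N$. The *size* of a message is the logarithm of its number of values. The *overhead* is the total size divided by $\log|V^N|$. Let $\delta(\mathbf A)$ be the infimum of the limiting overheads of sequences of schemes with $N\to\infty$ and vanishing error probability. The cut-set bound [2] is

$$\delta(\mathbf A)\ge\frac{n-1}{r}.\tag{2}$$

We call node 1 *optimal* if (2) is an equality. We call it *exactly optimal* if some zero-error $\mathbb F_p$-linear scheme of finite length has overhead $(n-1)/r$. By repetition, the second property implies the first.

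For $k\ge2$, a change of basis at each node gives the *normal form* $\mathbf A_2^{(l)}=\mathbf A_u^{(1)}=\mathbf I$ for all $l$ and all $u\ge2$. Let $\mathcal G$ be the $\mathbb F_p$-algebra generated by the matrices $\mathbf A_u^{(l)}$, $u\ge2$, of the normal form. Subspaces and dimensions in this section are over $\mathbb F_p$.

*Lemma 1:* Let $k,r\ge2$, and let the code be in normal form. If node 1 is optimal, then along a sequence $N\to\infty$ there are $\mathcal G$-invariant subspaces $S\subseteq V^N$ with

$$\operatorname{codim}S\le\frac{\dim V^N}{r}+o(N),\qquad \dim\bigcap_{l=1}^r\big(\mathbf A_1^{(l)}\big)^{-1}S=o(N).\tag{3}$$

If node 1 is exactly optimal, then (3) holds for some $N$ with both error terms zero.

The proof uses the polynomial Freiman–Ruzsa theorem [18]. For Reed–Solomon schemes that meet the bound exactly, a linearization was proved in [7].

Suppose now that $\mathcal G=\mathbb F_p[\mathbf g]$ for a single matrix $\mathbf g$. List as $M_1,M_2,\dots$ the finitely many $\mathcal G$-modules $\mathbb F_p[x]/(f)$, where $f$ is a power of an irreducible polynomial and divides the minimal polynomial of $\mathbf g$. For a subspace $U\subseteq V$, put

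$$U_i=\operatorname{span}\Big\{\big(\phi\mathbf A_1^{(1)}\mathbf v,\dots,\phi\mathbf A_1^{(r)}\mathbf v\big):\ \mathbf v\in U,\ \phi\in\operatorname{Hom}_{\mathcal G}(V,M_i)\Big\}\subseteq M_i^r.$$

*Lemma 2:* Let $k,r\ge2$ and $\mathcal G=\mathbb F_p[\mathbf g]$. Optimality and exact optimality of node 1 are both equivalent to the existence of real numbers $x_i\ge0$ with

$$r\sum_ix_i\dim M_i\le\dim V,\qquad \sum_ix_i\dim U_i\ge\dim U\quad\text{for all }U\subseteq V.\tag{4}$$

Since $V$ is finite, (4) is a finite linear program. We will see that a second generator of $\mathcal G$ destroys decidability.

## III. SECURE DEGREES OF FREEDOM OF A GIVEN CHANNEL

In this section, we define the S-DoF and pass from a Gaussian channel to a finite group.

Two users communicate with one receiver in the presence of three non-cooperating eavesdroppers. Every terminal has $M$ antennas, and the outputs are

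$$\mathbf y=\sum_{i=1}^2\mathbf H^{(i)}\mathbf x^{(i)}+\mathbf w,\qquad \mathbf y_{ev}=\sum_{i=1}^2\mathbf H_{ev}^{(i)}\mathbf x^{(i)}+\mathbf w_{ev},\quad v=1,2,3.$$

The real matrices are constant and known to everyone. The noises are standard Gaussian and independent over time. The users have independent messages, independent private randomness, and average power at most $P$. The error probability must vanish, as must the information per channel use that each eavesdropper obtains about the pair of messages. If $C_s(P)$ is the sum secrecy capacity, the normalized S-DoF is

$$\eta=\limsup_{P\to\infty}\frac{C_s(P)}{\frac M2\log P}.$$

The bound of $1/2$ for two users in [1] concerns beamforming without jamming. Our definition allows cooperative jamming, for which the benchmark is $2/3$ [9], [10].

The next lemma is a standard discretization.

*Lemma 3:* Consider $N$ uses of $\mathbf y=\sum_i\mathbf G_i\mathbf x^{(i)}+\mathbf w$, with finitely many fixed integer matrices $\mathbf G_i$ and inputs of power at most $P$, where $P\ge1$. For an integer $q\ge\sqrt P$, set

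$$X_i=\lfloor\mathbf x^{(i)}\rfloor\bmod q,\qquad Y=\sum_i\mathbf G_iX_i\bmod q.$$

Then every set $\mu$ of messages satisfies $|I(\mu;\mathbf y)-I(\mu;Y)|=O(N)$, with a constant that depends only on the $\mathbf G_i$.

## IV. ESTABLISHING UNDECIDABILITY

### A. Equations as Alignment Constraints

A *system* is a finite list of integer polynomials $\rho$ in noncommuting variables. A *model* of the system is a nonzero abelian group, with an endomorphism for each variable, on which every $\rho$ vanishes. The *defect* of a tuple $\Xi$ of $N\times N$ matrices is

$$\Delta=\sum_\rho\operatorname{rank}\rho(\Xi).$$

The system is *approximable* over a field if matrices over that field make $\Delta/N$ arbitrarily small. We need two families of systems.

*Lemma 4:*

(a) From a finitely presented group $G$ and a word $\gamma$, one can compute a system with the following properties.

- If $\gamma=1$ in $G$, it has no model.
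- If $G$ is solvable and $\gamma\ne1$, it is approximable over every field.
- If it has a finite model, then $\gamma$ is nontrivial in a finite quotient of $G$.
- If $\gamma$ is nontrivial in a finite quotient, it has a matrix solution of defect zero over every field.

(b) For every recursively enumerable set $\mathcal S\subseteq\mathbb N$, there are systems $\mathcal P_\theta$, $\theta\in\mathbb N$, that differ only in one polynomial, $\theta-\xi_0$. If $\theta\in\mathcal S$, then $\mathcal P_\theta$ has no model. Otherwise it is approximable over $\mathbb Q$.

Part (b) gives each candidate solution of a Diophantine equation a positive, geometrically decreasing share of the dimension. This is in the spirit of Grabowski's work on $\ell^2$-cohomology [22].

Fix $t\ge2$. We write vectors as $x=(x_1,\dots,x_t)$, where each block has $m$ coordinates in an abelian group $E$. The *input part* of $x$ is $\operatorname{in}(x)=(x_1,\dots,x_{t-1})$. A *graph* is a subgroup of $E^{tm}$ that $\operatorname{in}$ maps bijectively onto $E^{(t-1)m}$.

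*Lemma 5:* From a system one can compute $m$ and nilpotent integer matrices $\mathbf a,\mathbf b$ of size $tm$, which read and write only blocks $1$ and $t$, such that the following hold.

(a) Matrices of size $N$ and defect $\Delta$ over a field $\mathbb K$ give a $\mathbb K$-linear graph $S=\{x:x_t=\mathbf Tx_1\}$, with $E=\mathbb K^N$, for which

$$\dim(S+\mathbf aS+\mathbf bS)\le\dim S+\Delta.$$

(b) If $E\ne0$ and some graph in $E^{tm}$ is invariant under $\mathbf a$ and $\mathbf b$, then $E$ carries a model.

Changing the constant term of one polynomial changes only one off-diagonal entry of $\mathbf b$, which equals that term.

The construction is related to the universality of quiver Grassmannians [21].

To treat nonlinear schemes, we need a version of (b) for distributions. The entropic Ruzsa distance is

$$d(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$

where $X',Y'$ are independent copies of $X,Y$. It is symmetric, invariant under automorphisms, and satisfies the triangle inequality. Moreover [20],

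$$|H(X)-H(Y)|\le2d(X,Y),\qquad d(X,-Y)\le3d(X,Y).\tag{5}$$

We work with sequences of random variables and a scale $\Lambda\to\infty$, and suppress the sequence index. Write $X\sim Y$ if $d(X,Y)=o(\Lambda)$. Say that $X$ *absorbs* $Z$ if

$$\nu(Z):=H(Z+X')-H(X)=o(\Lambda),$$

where $X'$ is a copy of $X$ independent of $Z$. By (5), $X$ absorbs every $Z\sim X$.

*Lemma 6:* Let $\Gamma$ run through finite abelian groups with $\Lambda=\log|\Gamma|\to\infty$, and let $X$ take values in $\Gamma^{tm}$. Suppose that $X\sim\mathbf gX$ for every $\mathbf g$ in a fixed set of integer matrices containing $\mathbf I$. Let $R$ be the ring they generate.

(a) The variables absorbed by $X$ are closed under multiplication by $R$ and under sums, whatever their joint law.

(b) Suppose also that $\mathbf a,\mathbf b\in R$, and that $X$ absorbs some $X^*$ with

$$H(X)\le(t-1)m\Lambda+o(\Lambda),\qquad H(\operatorname{in}X^*)\ge(t-1)m\Lambda-o(\Lambda).$$

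Then the system has a model.

Part (a) is an entropic form of a familiar step in sum-product arguments [23]. The lemma needs no bound on the torsion of $\Gamma$, which is why it applies to Gaussian channels.

### B. Storage Codes

*Theorem 1:* Fix a finite field $\mathbb F$ and integers $n>k\ge1$. Take as input an $(n,k)$ MDS code over $\mathbb F$ of arbitrary node size $\alpha$.

(a) If $(k-2)(n-k-1)\ge2$, then no algorithm decides whether node 1 is optimal, and no algorithm decides whether it is exactly optimal. This remains true when nodes $2,\dots,k$ are promised to be exactly optimal with $N=1$.

(b) If $(k-2)(n-k-1)\le1$, then the two properties coincide and are decidable.

By the promise in (a), it is also undecidable whether a code repairs all its systematic nodes optimally.

*Corollary 1:* In case (a), let $\varphi$ be any computable function with positive integer values. There are codes of each of the following kinds.

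1. Node 1 is exactly optimal, but only with $N>\varphi(\alpha)$.
2. Node 1 is optimal but not exactly optimal.
3. $0<\delta(\mathbf A)-\frac{n-1}{r}<1/\varphi(\alpha)$.

### C. Gaussian Channels

Apply Lemma 5 to $\mathcal P_\theta$ with $t=3$, and put $M=3m$. Define

$$\mathbf Hx=(x_1,\ x_1+x_2,\ x_2+x_3),\qquad \boldsymbol\Pi x=(0,x_2,0),\qquad \mathbf cx=(0,x_1,0),$$

and $\mathbf G_1=\mathbf I$, $\mathbf G_2=\mathbf I+\mathbf a+\boldsymbol\Pi$, $\mathbf G_3=\mathbf I+\mathbf b+\mathbf c$. Our channel is

$$\mathbf y=\mathbf H\mathbf x^{(1)}+\mathbf x^{(2)}+\mathbf w,\qquad \mathbf y_{ev}=\mathbf x^{(1)}+\mathbf G_v\mathbf x^{(2)}+\mathbf w_{ev}.\tag{6}$$

Here $\det\mathbf G_2=2^m$, and the other channel matrices have determinant one. The parameter $\theta$ is a single entry of $\mathbf G_3$.

*Theorem 2:* For every recursively enumerable $\mathcal S\subseteq\mathbb N$, there is a channel with two users, three eavesdroppers, and invertible integer matrices, all of whose entries are fixed except for one gain $\theta\in\mathbb N$, such that

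$$\eta=\tfrac23\ \text{ if }\theta\notin\mathcal S,\qquad \eta<\tfrac23\ \text{ if }\theta\in\mathcal S.$$

*Example 1*: If $\mathcal S$ is the set of primes, the channel loses S-DoF exactly when the gain $\theta$ is prime. If $\mathcal S$ is the halting set, no algorithm decides from $\theta$ whether $\eta=2/3$. Thus, for one fixed number of antennas, no effective S-DoF formula can both cover all integer channels and permit exact comparison with $2/3$.

Secrecy is not essential. For a four-user Gaussian interference channel with $M$ antennas per terminal, define the normalized sum degrees of freedom as we defined $\eta$, using the ordinary sum capacity.

*Theorem 3:* For every recursively enumerable $\mathcal S\subseteq\mathbb N$, there is a four-user interference channel with invertible integer matrices, fixed except for one cross gain $\theta\in\mathbb N$, whose normalized sum degrees of freedom equal $2$ if $\theta\notin\mathcal S$ and are less than $2$ if $\theta\in\mathcal S$.

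## V. CONCLUSIONS

The alignment problem shared by storage repair and wiretap coding can express arbitrary noncommutative equations, and nonlinear coding does not evade them. This gives the exact range of $(n,k)$ in which optimal repair is decidable. It also shows that attaining the degrees-of-freedom bound is undecidable for channels of a fixed size.

The gaps in our negative instances have no computable lower bound. We therefore leave open whether $\delta$ and $\eta$ can be approximated to a prescribed accuracy. We also leave open the two-user wiretap problem with fewer than three eavesdroppers.

## APPENDIX

Logarithms are to base two.

**Proof of Lemma 1**: Put $\Lambda=\log|V^N|$, and take schemes whose overhead tends to $(n-1)/r$. The joint content of any $k-1$ helpers is independent of $\mathbf f_1$. By Fano's inequality, the other $r$ messages have total size at least $\Lambda-o(\Lambda)$. The average of this total over all $r$-sets is at most $\Lambda+o(\Lambda)$, so every $r$-set has total $\Lambda+o(\Lambda)$. Since $n-1>r$, every message has size $\Lambda/r+o(\Lambda)$.

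Let $\mu$ be the list of systematic messages, and let $\pi=(\pi_1,\dots,\pi_r)$ be the parity messages. Then $H(\mathbf f_1|\pi,\mu)=o(\Lambda)$. As $\mathbf f_1$ is independent of $\mu$,

$$H(\pi|\mathbf f_1,\mu)=H(\pi|\mu)-I(\mathbf f_1;\pi|\mu)=o(\Lambda).$$

With probability at least $1/2$, every $\mathbf f_u$, $u\ge2$, lies in a fiber of its message map of at least $1/(2k)$ times the average size. By Markov's inequality, we can therefore fix a value of $\mu$ under which

$$H(\mathbf f_1|\pi)=o(\Lambda),\quad H(\pi|\mathbf f_1)=o(\Lambda),\quad H(\mathbf f_u)\ge(1-\tfrac1r)\Lambda-o(\Lambda).\tag{7}$$

All laws below are conditioned on this value. The $\mathbf f_u$ remain independent and $\mathbf f_1$ remains uniform. By (7) and the message sizes, $H(\pi_l)\ge\Lambda/r-o(\Lambda)$.

Put $J_l=\sum_{u\ge2}\mathbf A_u^{(l)}\mathbf f_u$. The parity content $Y_l=\mathbf A_1^{(l)}\mathbf f_1+J_l$ is uniform and independent of $J_l$. Let $J_l'$ be a fresh copy of $J_l$. Since $\pi_l$ is a function of $Y_l$, the pairs $(\pi_l,Y_l-J_l)$ and $(\pi_l,Y_l-J_l')$ have the same law. Hence

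$$\Lambda-H(J_l-J_l')=I(Y_l-J_l;\,Y_l-J_l')\ge H(\pi_l)-2H(\pi_l|\mathbf f_1)\ge\Lambda/r-o(\Lambda).$$

Adding an independent summand cannot decrease entropy. With (7), this gives $\mathbf A_u^{(l)}\mathbf f_u\sim J_l$ for all $u\ge2$. The normal form then yields

$$\mathbf f_2\sim J_l\sim\mathbf f_u,\qquad \mathbf f_2\sim\mathbf A_u^{(l)}\mathbf f_2.$$

The theorem of [18] states that for every random variable $X$ in a finite $\mathbb F_p$-vector space there is a subspace $W$ with $d(X,U_W)\le C_p\,d(X,X)$. Here $U_W$ is uniform on $W$, and $C_p$ depends only on $p$. Apply it to $\mathbf f_2$. We get $\log|W|\ge(1-1/r)\Lambda-o(\Lambda)$ and

$$\dim(W+\mathbf A_u^{(l)}W)\le\dim W+o(N),\qquad u\ge2.$$

A fixed finite set of products of these matrices spans $\mathcal G$. Thus the invariant subspace $S=\mathcal GW$ has dimension $\dim W+o(N)$. This proves the first bound in (3).

For the second, let $F_l=\mathbf A_1^{(l)}\mathbf f_1\bmod W$. Since $U_W\sim J_l$,

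$$H(\pi_l|F_l)\le H(\pi_l|\mathbf f_1)+I(\mathbf f_1;Y_l|F_l)=o(\Lambda)+H(U_W+J_l)-H(J_l)=o(\Lambda).$$

Therefore $\log|\bigcap_l(\mathbf A_1^{(l)})^{-1}W|=H(\mathbf f_1|F_1,\dots,F_r)=o(\Lambda)$. Replacing $W$ by $S$ adds at most $r\dim(S/W)$ to the dimension of the intersection.

For an exactly optimal scheme, take $\mu=0$ and let $W$ be the kernel of the message map of node 2. Every error term above is then zero. $\square$

**Proof of Lemma 2**: Suppose that node 1 is optimal, and take $S$ from Lemma 1. The structure theorem for modules over $\mathbb F_p[x]$ gives $V^N/S\cong\bigoplus_iM_i^{n_i}$. The map

$$\mathbf v\mapsto\big(\mathbf A_1^{(l)}\mathbf v\bmod S\big)_{l\le r}$$

has kernel of dimension $o(N)$ and sends $U^N$ into $\bigoplus_iU_i^{n_i}$. So any limit point of $(n_i/N)_i$ satisfies (4).

Conversely, a feasible program (4) has a rational solution $x_i=n_i/N$. Let $\mathcal B$ be the space of maps $(\phi\mathbf A_1^{(l)})_{l\le r}$ with $\phi\in\operatorname{Hom}_{\mathcal G}(V^N,\bigoplus_iM_i^{n_i})$. The choice $U=V$ shows that the first inequality of (4) is an equality, so these maps are square matrices.

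For a subspace $W\subseteq V^N$, let $U\subseteq V$ be the span of all components of its vectors. The blocks of $\phi$ can be chosen independently. Hence the span of the images of $W$ is $\mathcal B(W)=\bigoplus_iU_i^{n_i}$, and

$$\dim\mathcal B(W)\ge N\dim U\ge\dim W.$$

The noncommutative rank theorem [19] states that if a space $\mathcal B$ of square matrices satisfies $\dim\mathcal B(W)\ge\dim W$ for all $W$, then $\mathcal B\otimes\operatorname{Mat}_e$ contains an invertible matrix for some $e$. It holds over $\mathbb F_p$, since a finite field extension can be absorbed into $e$.

This tensor product is the space $\mathcal B$ for the parameters $eN$ and $en_i$. Let every helper apply the resulting $\phi$ to its content. Because $\phi$ is $\mathcal G$-linear, the newcomer can cancel nodes $2,\dots,k$ from the parity messages and then solve for $\mathbf f_1$. The overhead is $(n-1)/r$. $\square$

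**Proof of Lemma 3**: Put $\mathbf y^\circ=\sum_i\mathbf G_i\lfloor\mathbf x^{(i)}\rfloor$. The vector $\mathbf y-\mathbf y^\circ$ has second moment $O(N)$, so

$$I(\mu;\mathbf y|\mathbf y^\circ)\le h(\mathbf y-\mathbf y^\circ)-h(\mathbf w)=O(N).$$

An integer vector with $O(N)$ coordinates and second moment $O(N)$ has entropy $O(N)$. Hence

$$H(\mathbf y^\circ|\mathbf y)\le H(\mathbf y^\circ-\lfloor\mathbf y\rfloor)=O(N),\qquad H(\mathbf y^\circ|Y)\le H(\lfloor\mathbf y^\circ/q\rfloor)=O(N).$$

As $Y$ is a function of $\mathbf y^\circ$, both $I(\mu;\mathbf y)$ and $I(\mu;Y)$ are within $O(N)$ of $I(\mu;\mathbf y^\circ)$. $\square$

**Proof of Lemma 4**: (a) Take variables for the generators of $G$ and their inverses, and four more variables $y_1,y_2,z_1,z_2$. Impose the inverse relations, the relations of $G$, and

$$y_1(\gamma-1)z_1+y_2(\gamma-1)z_2=1.\tag{8}$$

The group acts on every model, and (8) forces $\gamma$ to act nontrivially. This proves the first and third claims.

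Over any field, a permutation matrix $\mathbf Q$ of size $N$ with $f$ fixed points has $\operatorname{rank}(\mathbf Q-\mathbf I)\ge(N-f)/2$. If $\gamma$ is represented by $\mathbf Q$, suitable $y_i,z_i$ therefore satisfy (8) up to rank $f$. The regular representation of a finite quotient in which $\gamma\ne1$ gives the fourth claim.

A solvable group is amenable. For each $\varepsilon>0$ it thus has a finite subset, of some size $N$, that loses at most $\varepsilon N$ elements under left multiplication by each generator. Extend these partial maps to permutations of the subset. Each fixed word acts by left multiplication on all but $O(\varepsilon N)$ points. So each relator moves $O(\varepsilon N)$ points, and $\gamma\ne1$ fixes $O(\varepsilon N)$ points. The defect is $O(\varepsilon N)$.

(b) By the Davis–Putnam–Robinson–Matiyasevich theorem [26], there is an integer polynomial $\Phi$ such that $\theta\in\mathcal S$ exactly when $\Phi(\theta,j_1,\dots,j_s)=0$ for some integers $j_i\ge0$. Fix an order of the factors in each monomial. The variables are $\xi_0,\dots,\xi_s$, $\zeta$, and the entries of $2\times2$ matrices $C_i,C_i'$ for $1\le i\le s$. The relations, read entrywise, are

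$$\xi_0=\theta,\qquad \zeta\,\Phi(\xi_0,\dots,\xi_s)=1,\qquad C_i'C_i=I_2,$$

$$\xi_iC_i=C_i\begin{pmatrix}0&0\\0&\xi_i+1\end{pmatrix},\qquad \xi_{i'}C_i=C_i\xi_{i'}\quad(1\le i'\le s,\ i'\ne i).\tag{9}$$

Consider a model and a nonzero element $e$. The column $C_i(e,0)^T$ is nonzero, and $\xi_i$ kills both of its components. If $\xi_ie=je$, then $C_i(0,e)^T$ is nonzero, and $\xi_i$ acts on both of its components as $j+1$. Both operations preserve every equation $\xi_{i'}e=j'e$ with $i'\ne i$.

By induction, for all $j_1,\dots,j_s\ge0$ there is $e\ne0$ with $\xi_ie=j_ie$ for every $i$. Then $e=\Phi(\theta,j_1,\dots,j_s)\,\zeta e$, so this value of $\Phi$ is nonzero. Hence $\theta\notin\mathcal S$.

Now let $\theta\notin\mathcal S$. Let $\mathbf D$ be diagonal of size $2^\ell$, with the entry $j$ repeated $2^{\ell-1-j}$ times for $0\le j<\ell$, and the entry $\ell$ once. The diagonals of $\mathbf D\oplus\mathbf D$ and $\mathbf 0\oplus(\mathbf D+\mathbf I)$ differ, as multisets, in one element. So some permutation matrix $C$ satisfies

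$$\operatorname{rank}\big((\mathbf D\oplus\mathbf D)C-C(\mathbf 0\oplus(\mathbf D+\mathbf I))\big)=1.$$

On $(\mathbb Q^{2^\ell})^{\otimes s}$, let $\xi_i$ act as $\mathbf D$ on factor $i$. Let the entries of $C_i$ and $C_i'$ act on that factor as the four blocks of $C$ and $C^{-1}$. Set $\xi_0=\theta\mathbf I$. The matrix $\Phi(\xi_0,\dots,\xi_s)$ is diagonal with nonzero entries, and we let $\zeta$ be its inverse. Only the first relation of (9) can fail, and $\Delta/N\le4s2^{-\ell}$. $\square$

**Proof of Lemma 5**: It suffices to treat $t=2$. For larger $t$, extend $\mathbf a,\mathbf b$ by zero. In (a), leave the middle blocks free. In (b), restrict to the elements whose middle blocks vanish.

*Step 1: many matrices.* Let the variables be $\xi_1,\dots,\xi_s$, and let $D\ge1$ bound the degrees. The output block has coordinates $y_1,\dots,y_s$ and $z_\omega$, where $\omega$ runs over the nonempty words of length at most $D$. The input block has coordinates $u,v$, padded with idle coordinates to the same length $m_0$. Write $z_\emptyset=v$. Define the following integer matrices, each of which sets all unmentioned coordinates to zero.

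- For each word $\omega$ of length less than $D$, including the empty word, $\mathbf g_\omega$ sets $u:=z_\omega$ and $y_i:=z_{\xi_i\omega}$ for all $i$.
- For each polynomial $\rho=\sum_\omega\rho_\omega\omega$, the matrix $\mathbf g_\rho$ sets $y_1:=\sum_\omega\rho_\omega z_\omega$.

Given matrices $\Xi$, define a graph $S_0$ by $y_i=\Xi_iu$ and $z_\omega=\omega(\Xi)v$. Then $\mathbf g_\omega S_0\subseteq S_0$ and $\dim\mathbf g_\rho S_0=\operatorname{rank}\rho(\Xi)$.

Conversely, let $S_0$ be a graph over $E$ that is invariant under all these matrices. Define $\Xi_i(e)$ as the coordinate $y_i$ of the element with $u=e$ and all other inputs zero. This is an endomorphism of $E$. Applying $\mathbf g_\omega$ to any element of $S_0$ shows that its coordinates satisfy $z_{\xi_i\omega}=\Xi_iz_\omega$. Hence $z_\omega=\omega(\Xi)v$. Applying $\mathbf g_\rho$ gives an element with zero input, which must be zero. So $\rho(\Xi)v=0$ for every $v\in E$.

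*Step 2: two matrices.* List the matrices of Step 1 as $\mathbf g_2,\dots,\mathbf g_{\tau-1}$, and put $\mathbf g_1=\mathbf I$. Take $\tau$ copies of the space, collect their inputs in the first block, and set $m=\tau m_0$. With $\mathbf e_{ij}$ the matrix units on the copies, define

$$\mathbf a=\sum_{i<\tau}\mathbf e_{i+1,i},\qquad \mathbf b=\sum_{i<\tau}\mathbf g_i\mathbf e_{i\tau}.$$

Then $\mathbf a^\tau=\mathbf b^2=0$, and $S=S_0^\tau$ proves (a). Each constant term $\rho_\emptyset$ occupies one off-diagonal entry of $\mathbf b$.

The ring generated by $\mathbf a,\mathbf b$ contains

$$\mathbf a^{\tau-1}\mathbf b=\mathbf e_{\tau\tau},\qquad \mathbf e_{\tau\tau}\mathbf a^{\tau-i}=\mathbf e_{\tau i},\qquad \mathbf e_{\tau i}\mathbf b=\mathbf g_i\mathbf e_{\tau\tau}\quad(i<\tau).$$

Moreover, $\mathbf a^{j-1}\mathbf b-\mathbf e_{j\tau}$ is a sum of terms $\mathbf e_{j'\tau}(\mathbf g_i\mathbf e_{\tau\tau})$ with $j'>j$. By downward induction, the ring contains every $\mathbf e_{j\tau}$, and hence every matrix unit. An invariant graph is therefore of the form $S_0^\tau$, where $S_0$ is a graph invariant under all the $\mathbf g_i$. Step 1 proves (b). $\square$

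**Proof of Lemma 6**: (a) Let $Z_1,Z_2$ have any joint law. Let $X_1,X_2$ be independent copies of $X$, independent of $(Z_1,Z_2)$. For any integer matrix $\mathbf g$,

$$\begin{aligned}
H(Z_1+\mathbf gZ_2+X_1)&\le H\big((Z_1+X_1)+\mathbf g(Z_2+X_2)\big)\\
&\le H(X_1+\mathbf gX_2)+I(Z_1,Z_2;\,Z_1+X_1,Z_2+X_2)\\
&\le H(X)+\nu(\mathbf gX)+\nu(Z_1)+\nu(Z_2).
\end{aligned}$$

By (5), $\nu(\mathbf gX)=o(\Lambda)$ for the given matrices and for $\mathbf g=-\mathbf I$. So the absorbed variables are closed under sums, negation, and the generators of $R$.

(b) Realize random variables on $[0,1]$ with Lebesgue measure. Let $E$ be the group of all sequences of $\Gamma$-valued random variables, modulo the subgroup of sequences with entropy $o(\Lambda)$. Uniform variables show that $E\ne0$.

Since $\nu(Z)\le H(Z)$, part (a) shows that absorption depends only on the class of $Z$ in $E^{tm}$. The absorbed classes form a subgroup $S$ invariant under $\mathbf a$ and $\mathbf b$. By Lemma 5(b), it remains to show that $S$ is a graph.

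*Injectivity.* Let $Z$ be absorbed and have zero input part. Take $X^*$ independent of $Z$. Then $X^*+Z$ is absorbed, so

$$H(\operatorname{in}X^*)+H(Z)\le H(X^*+Z)\le H(X)+o(\Lambda).$$

The hypotheses give $H(Z)=o(\Lambda)$.

*Surjectivity.* Let $Z$ be any sequence with values in $\Gamma^{(t-1)m}$. Take $X^*$ independent of $Z$, and put $T=\operatorname{in}X^*-Z$. Then

$$I(Z;T)=H(T)-H(\operatorname{in}X^*)=o(\Lambda).$$

The strong functional representation lemma [27] provides a variable $U$, independent of $Z$, such that $T$ is a function of $(Z,U)$ and

$$H(T|U)\le I(Z;T)+\log(I(Z;T)+1)+4.$$

Take $U$ conditionally independent of $X^*$ given $(Z,T)$. Conditioning reduces entropy, so the average of $\nu(X^*|U=u)$ is at most $\nu(X^*)$. Hence some value $u$ makes both nonnegative quantities $H(T|U=u)$ and $\nu(X^*|U=u)$ of order $o(\Lambda)$.

Conditioning on $U=u$ does not change the law of $Z$. We have thus coupled $Z$ with an absorbed variable whose input part differs from $Z$ by a variable of entropy $o(\Lambda)$. Since $Z$ takes finitely many values and $[0,1]$ is nonatomic, this coupling can be realized alongside the given $Z$. $\square$

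**Proof of Theorem 1**: If $r=1$ or $k=1$, downloading $k$ whole nodes meets (2). In the other cases of (b), the normal form has at most one nonidentity matrix $\mathbf A_u^{(l)}$ with $u\ge2$, and Lemma 2 applies. We turn to (a).

*The code.* Apply Lemma 5 to a system, with $t=r$. Define unipotent matrices $\mathbf B_u^{(l)}$ of size $rm$ as follows. For $l\ge2$, the matrix $\mathbf B_1^{(l)}$ adds block $l-1$ to block $r$. Among the $(k-2)(r-1)\ge2$ positions with $u\ge3$ and $l\ge2$, one holds $\mathbf I+\mathbf a$ and another holds $\mathbf I+\mathbf b$. All other matrices are $\mathbf I$.

We combine these matrices with the diagonal construction of Ye and Barg [4]. Take a finite extension $\mathbb K$ of $\mathbb F$ and nonzero scalars $\lambda_{u,i}\in\mathbb K$, for $2\le u\le k$ and $1\le i\le r$. With $\mathbf i=(i_2,\dots,i_k)$ ranging over $\{1,\dots,r\}^{k-1}$, put

$$\mathbf A_1^{(l)}=\bigoplus_{\mathbf i}\mathbf B_1^{(l)},\qquad \mathbf A_u^{(l)}=\bigoplus_{\mathbf i}\lambda_{u,i_u}^{l-1}\mathbf B_u^{(l)}\quad(u\ge2).\tag{10}$$

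We require two properties.

1. The code is MDS.
2. For each $u\ge3$, the $r^2$ ratios $\lambda_{u,i}/\lambda_{2,j}$ have distinct minimal polynomials over $\mathbb F_p$, and each generates $\mathbb K$.

In each summand, every block minor is a nonzero polynomial in the scalars. Indeed, its leading coefficient in one $\lambda_{u,i_u}$ is, up to sign, the minor obtained by deleting node $u$ and the highest parity index, and induction applies. So random scalars satisfy the first property with probability tending to one as $|\mathbb K|\to\infty$. The same holds for the second, since the ratios are uniform on $\mathbb K^\times$ and pairwise independent. Exhaustive search therefore finds suitable $\mathbb K$ and scalars. We regard (10) as a code over $\mathbb F$.

*Nodes $u\ge2$.* Each helper sums its components over $i_u$, for every value of the other indices. This is a fraction $1/r$ of its content. The newcomer cancels the other systematic nodes and inverts $\mathbf B_u^{(l)}$. It is left with a Vandermonde system in the distinct scalars $\lambda_{u,1},\dots,\lambda_{u,r}$, which determines $\mathbf f_u$.

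*Node 1, achievability.* Take matrices of size $N$ and defect $\Delta$, and the graph $S$ of Lemma 5(a) over $\mathbb K$. Put $S^-=\{x\in S:\mathbf ax,\mathbf bx\in S\}$, so that $\dim(S/S^-)\le2\Delta$. In each summand, parity nodes send their contents modulo $S$, and systematic helpers send theirs modulo $S^-$.

The newcomer obtains $\mathbf B_1^{(l)}x\bmod S$ for every $l$, where $x$ is the lost component. If all these vanish, then $x\in S$ and $(0,\dots,0,x_{l-1})\in S$ for all $l\ge2$. Since $S$ is a graph, $x=0$. So repair succeeds, with overhead $(n-1)/r+O(\Delta/N)$. Thus approximability over $\mathbb K$ makes node 1 optimal, and defect zero makes it exactly optimal.

*Node 1, converse.* The normal form divides summand $\mathbf i$ of parity $l$ by $\lambda_{2,i_2}^{l-1}$. Raise the normalized $\mathbf A_u^{(2)}$ to an exponent that is a large power of $|\mathbb K|$. This removes its unipotent factor and leaves $\bigoplus_{\mathbf i}(\lambda_{u,i_u}/\lambda_{2,i_2})\mathbf I$. By property 2 and the Chinese remainder theorem, $\mathcal G$ contains multiplication by every $\mathbb K$-valued function of $(i_2,i_u)$, and hence by every such function of $\mathbf i$.

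Consequently, the subspace of Lemma 1 is a direct sum of $\mathbb K$-subspaces $S_{\mathbf i}$, each invariant under $\mathbf a$ and $\mathbf b$. The elements of $S_{\mathbf i}$ with zero input part are fixed by all $\mathbf B_1^{(l)}$. They lie in the intersection in (3), so they form a subspace of dimension $o(N)$. Hence

$$\dim_{\mathbb K}S_{\mathbf i}\le(r-1)mN+o(N),$$

and the first bound in (3) forces equality up to $o(N)$ for every $\mathbf i$.

Apply Lemma 6 with $\Gamma=\mathbb K^N$, with $X=X^*$ uniform on one $S_{\mathbf i}$, and with the matrices $\mathbf I$, $\mathbf I+\mathbf a$, $\mathbf I+\mathbf b$. It shows that the system has a model whenever node 1 is optimal. If node 1 is exactly optimal, the error terms vanish and $S_{\mathbf i}$ is itself a graph. Lemma 5(b) then gives a finite model.

*The reductions.* Kharlampovich [24] constructed a finitely presented solvable group with undecidable word problem. For this group, the code built from Lemma 4(a) has node 1 optimal exactly when $\gamma\ne1$.

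For an arbitrary finitely presented group, node 1 is exactly optimal if and only if $\gamma$ is nontrivial in some finite quotient. This property of a presentation and a word is undecidable by Slobodskoi's theorem [25]. $\square$

**Proof of Corollary 1**: If there were no code of the first kind, exhaustive search would decide exact optimality.

Suppose there were no code of the second kind, or none of the third. In Kharlampovich's group, $\gamma\ne1$ would then be equivalent to the existence of a finite zero-error linear scheme whose excess over (2) is zero, or less than $1/\varphi(\alpha)$, respectively. Such schemes can be enumerated, and so can the words equal to $1$. This would solve the word problem. $\square$

**Proof of Theorem 2**: We use the channel (6).

*Achievability.* Let $\theta\notin\mathcal S$. Take rational matrices of size $N$ and defect $\Delta$, and the real graph $S=\{x:x_3=\mathbf Tx_1\}$ of Lemma 5(a). Over $N$ channel uses, send

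$$\mathbf x^{(1)}=(\mathbf j_1,\ \mathbf s_1,\ \mathbf T\mathbf j_1),\qquad \mathbf x^{(2)}=(\mathbf j_2,\ \mathbf j_2+\mathbf s_2,\ \mathbf T\mathbf j_2).$$

Here $\mathbf s_i\in\mathbb R^{mN}$ carries the message and $\mathbf j_i\in\mathbb R^{mN}$ is jamming. All four vectors are independent white Gaussians, with variance a small constant times $P$. With $\mathbf j=\mathbf j_1+\mathbf j_2$, the receiver sees

$$(\mathbf j,\ \mathbf j+\mathbf s_1+\mathbf s_2,\ \mathbf T\mathbf j+\mathbf s_1)+\mathbf w.$$

It recovers each $\mathbf s_i$ linearly, up to noise that does not depend on $P$.

At eavesdropper $v$, the whole signal lies in $S+\mathbf aS+\mathbf bS$, which has dimension at most $2mN+\Delta$. The jamming alone has rank $2mN$. Indeed, its middle block is $\mathbf j_2$ or $2\mathbf j_2$, and its first block then determines $\mathbf j_1$. Therefore

$$I(\mathbf s_1,\mathbf s_2;\mathbf y_{ev})\le\tfrac\Delta2\log P+O(1).$$

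The compound wiretap coding theorem [28], [8, Prop. 4] achieves every secret rate below $I(\mathbf s;\mathbf y)-\max_vI(\mathbf s;\mathbf z_v)$, for a legitimate output $\mathbf y$ and finitely many eavesdropper outputs $\mathbf z_v$. Apply it to each user separately, with fresh jamming in every block. The legitimate output is the linear estimate of $\mathbf s_i$, and $\mathbf z_v$ is $\mathbf y_{ev}$ with the contribution of $\mathbf s_{3-i}$ removed.

The users are independent, so by the chain rule the joint leakage is at most the sum of these two leakages. Each user sends at least $\frac{mN-\Delta}2\log P-O(1)$ secret bits per block. Letting $\Delta/N\to0$ gives $\eta\ge2/3$.

*Converse.* Take codes approaching $\eta$ along $P\to\infty$, with lengths $N$ so large that the Fano and leakage terms are at most $N$. Let $q$ be the least odd integer with $q\ge\sqrt P$. Put $\Gamma=(\mathbb Z/q)^N$ and $\Lambda=N\log q$, so that $O(N)=o(\Lambda)$. All channel matrices are invertible modulo $q$.

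Let $X_1,X_2$ be the discretized inputs, and set $Y=\mathbf HX_1+X_2$ and $Z_v=X_1+\mathbf G_vX_2$. Let $\mu$ be the pair of messages, with entropies $R_1,R_2$. By Lemma 3, $H(\mu|Y)$ and $I(\mu;Z_v)$ are $o(\Lambda)$. As in [9], and omitting terms $o(\Lambda)$, we obtain

$$\begin{aligned}
R_1+R_2&\le H(X_1,X_2|Z_v)=H(X_1)+H(X_2)-H(Z_v),\\
R_1&\le I(X_1;Y)=H(Y)-H(X_2),\\
R_2&\le I(X_2;Y)=H(Y)-H(X_1).
\end{aligned}\tag{11}$$

Twice the first line plus the other two gives

$$3(R_1+R_2)\le2H(Y)-2d(X_1,-\mathbf G_vX_2)+o(\Lambda).$$

Since $H(Y)\le3m\Lambda$, we have $\eta\le2/3$.

Suppose that $\eta=2/3$. Then $H(Y)=3m\Lambda-o(\Lambda)$, and $X_1\sim\mathbf G_vX_2$ for all $v$. As $\mathbf G_1=\mathbf I$, the variable $X=X_2$ satisfies $X\sim X_1$ and $X\sim\mathbf G_vX$. The last two lines of (11) now give $H(X)\le2m\Lambda+o(\Lambda)$.

The ring generated by the $\mathbf G_v$ contains $\boldsymbol\Pi$, which is a high power of $\mathbf a+\boldsymbol\Pi$. It therefore contains $\mathbf a$, then $\mathbf c=\boldsymbol\Pi(\mathbf b+\mathbf c)$, and then $\mathbf b$.

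Let $F,F'$ be independent copies of $X_1+X_2$. By Lemma 6(a), $X$ absorbs $X^*=F+\mathbf cF'$. The first block of $F$ has the law of the first block of $Y$, so its entropy is $m\Lambda-o(\Lambda)$. The input part of $X^*$ is $(F_1,F_2+F_1')$, and thus has entropy $2m\Lambda-o(\Lambda)$. Lemma 6(b) gives a model of $\mathcal P_\theta$. Hence $\theta\notin\mathcal S$. $\square$

**Proof of Theorem 3**: Apply Lemma 5 to $\mathcal P_\theta$ with $t=2$, and put $M=2m$. Every direct link is $\mathbf H(x_1,x_2)=(x_1,x_1+x_2)$. The links from users 2 and 3 to receiver 1 are $\mathbf I+\mathbf a$ and $\mathbf I+\mathbf b$. All other cross links are $\mathbf I$.

If $\theta\notin\mathcal S$, let all users signal in the graph $S$ of Lemma 5(a). All interference lies in $S+\mathbf aS+\mathbf bS$, while $S+\mathbf HS$ is the whole space. Zero-forcing leaves each user at least $mN-\Delta$ dimensions in $N$ channel uses. This achieves the value $2$ in the limit.

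For the converse, discretize as before. Let $J_i$ be the interference at receiver $i$. For $j\ne i$, omitting terms $o(\Lambda)$,

$$R_j\le H(X_j)\le H(J_i)\le H(Y_i)-R_i\le2m\Lambda-R_i.\tag{12}$$

So the normalized sum is at most $2$. If it equals $2$, every pair has $R_i+R_j=2m\Lambda+o(\Lambda)$. Hence every $R_i$ is $m\Lambda+o(\Lambda)$, and (12) is tight throughout.

Any two summands of $J_i$ are then related by $\sim$. Receivers 3 and 4 give $X_1\sim X_2\sim X_3\sim X_4$. Receiver 1 gives $X_4\sim(\mathbf I+\mathbf a)X_4\sim(\mathbf I+\mathbf b)X_4$. The sum $X^*=X_1+X_2+X_3+X_4$ is absorbed by $X_4$. Its first block is that of $Y_4$, so it has entropy $m\Lambda-o(\Lambda)$. Lemma 6 gives a model of $\mathcal P_\theta$, and $\theta\notin\mathcal S$. $\square$

### REFERENCES

[1] D. S. Papailiopoulos and A. G. Dimakis, "Distributed storage codes meet multiple-access wiretap channels," arXiv:1010.0485.

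[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[3] V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, "Asymptotic interference alignment for optimal repair of MDS codes in distributed storage," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[4] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[5] V. Guruswami and M. Wootters, "Repairing Reed-Solomon codes," arXiv:1509.04764.

[6] R. Con and I. Tamo, "Nonlinear repair of Reed-Solomon codes," arXiv:2104.01652.

[7] Y. Li, "Minimum extension degrees for Reed-Solomon codes: Exact values and a quadratic transition," arXiv:2610.34377.

[8] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," arXiv:1002.4548.

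[9] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[10] P. Mukherjee and S. Ulukus, "Secure degrees of freedom of the multiple access wiretap channel with multiple antennas," arXiv:1604.03541.

[11] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[12] M. Razaviyayn, M. Sanjabi, and Z.-Q. Luo, "Linear transceiver design for interference alignment: Complexity and computation," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[13] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," *Israel J. Math.*, 2022.

[14] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv preprint, 2022.

[15] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

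[16] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," arXiv preprint, 2025.

[17] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[18] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[19] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity*, vol. 27, 2018.

[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[21] M. Reineke, "Every projective variety is a quiver Grassmannian," *Algebr. Represent. Theory*, vol. 16, 2013.

[22] Ł. Grabowski, "Vanishing of $\ell^2$-cohomology as a computational problem," *Bull. London Math. Soc.*, vol. 47, 2015.

[23] J. Bourgain, N. Katz, and T. Tao, "A sum-product estimate in finite fields, and applications," *Geom. Funct. Anal.*, vol. 14, 2004.

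[24] O. G. Kharlampovich, "A finitely presented solvable group with unsolvable word problem," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 45, 1981.

[25] A. M. Slobodskoi, "Undecidability of the universal theory of finite groups," *Algebra i Logika*, vol. 20, 1981. For the form used here, see also M. R. Bridson and H. Wilton, "The triviality problem for profinite completions," *Invent. Math.*, vol. 202, 2015.

[26] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[27] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[28] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.
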